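# How many error-prone covariates can one ancillary variable calibrate?

Claude

*Autonomous unpublished manuscript*

**Abstract** In generalized varying coefficient partially linear measurement error models, all $d$ error-prone covariates are smooth functions of one ancillary variable. We ask how large $d$ can be if the relevant covariates are still to be identified from $n$ observations. We assume an exponential family response, a fixed number of fixed nonzero coefficients and independent normal measurement errors. The covariate curves are independent Gaussian cosine series with variances of order $l^{-a}$, $a>1$, and the varying coefficients are smoother than these curves. The critical scale is then $\log d\asymp n^{1/a}$, and we obtain the exact threshold in closed form. The threshold is a constant for a normal response with identity link. For the logit, probit and log links it depends on the realized curves, and consistent selection is possible if and only if $\log d=o(n^{1/a})$. For each relevant covariate we also find the exponent of the best rank that any screening method can give it. One penalized integrated likelihood attains all these limits. In the normal linear case, best subset selection after undersmoothed calibration breaks down at a smaller order of $\log d$.

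**Keywords** Ancillary variables · Integrated likelihood · Measurement errors · Phase transition · Variable selection · Varying coefficient models

## 1 Introduction

Generalized varying coefficient partially linear models (Li and Liang 2008) combine constant regression coefficients with coefficients that change with an index. Zhou and Liang (2009), for the identity link, and Zhang et al. (2017), for a general link, allowed $d$ of the linear covariates to be observed only with error. Each such covariate is an unknown smooth function of an observed ancillary variable $V$, and is calibrated by smoothing its surrogate against $V$. For fixed $d$, Zhang et al. (2017) established the oracle property of the SCAD method (Fan and Li 2001) applied to the calibrated covariates.

One feature of this framework becomes decisive when $d$ grows. All the error-prone covariates are functions of the *same* scalar, and a bounded set of smooth functions has little room. Among $d$ curves in a Hölder ball of order $s$, two are always within $O\{(\log d)^{-s}\}$ of each other. The usual assumption that sparse eigenvalues stay away from zero is therefore incompatible with uniform smoothness. The diabetes example of Zhang et al. (2017) already hints at the difficulty: two blood pressures calibrated on glucose receive the coefficients $13.8$ and $-12.1$. It is natural to ask how many candidates a single ancillary variable can tell apart. To our knowledge this question has not been studied.

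Variable selection with measurement errors was treated by Liang and Li (2009) and Ma and Li (2010). High-dimensional error-prone regression was studied by Loh and Wainwright (2012) and Sørensen et al. (2015). Exact limits of support recovery were obtained by Jin et al. (2011) for linear models, through an analogy with multiple access channels, and by Scarlett and Cevher (2017) for general response models. Aksoylar and Saligrama (2014) gave bounds for noisy covariates. In these three papers the rows of the design are independent, and for a fixed signal the critical scale is $\log d\asymp n$. Closer to our geometry, Mei and Shi (2024) derived restricted eigenvalue bounds and Lasso rates for many unit root regressors, but not a selection threshold.

In this article we answer the question under the assumptions summarized in the abstract and stated in Sect. 2.1. We address three problems. First, we determine which covariates can be selected when $\log d/n^{1/a}\to\tau$, and how far down any ranking the others must fall. Second, we give a procedure that attains these limits and needs only the response family and a smoothness order for the varying coefficients. Third, in the normal linear case, we show that undersmoothed calibration, which is recommended for root-$n$ inference, reduces the order of $\log d$ that best subset selection can handle.

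Several ideas are borrowed. The comparison of information densities with $\log d$ follows Scarlett and Cevher (2017). Matching two noisy copies of one signal is the identification problem of Willems et al. (2003). Our selectable set is an analogue of the maximum decodable subset of Motahari and Khandani (2011). The main new difficulty is that the information density is not a sum over subjects. With a nonlinear link it is not even asymptotically deterministic. We find its limit through a leading-order, infinite-dimensional version of the expansion of Clarke and Barron (1990). For Gaussian process models, bounds and orders of magnitude for related quantities appear in Seeger et al. (2008) and Jin et al. (2021). A threshold requires the constant.

Section 2 contains the model, the procedure and the matching lower bound. Section 3 studies selection after calibration. Section 4 evaluates the threshold in examples. All proofs are in the Appendix.

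## 2 Variable selection for the error-prone components

The model is
$$
g\{E(Y\mid U,V,W,X,\xi)\}=Z=\beta^\top\xi(V)+\theta^\top W+\alpha(U)^\top X,\qquad \eta=\xi(V)+e. \tag{1}
$$
Here $g$ is a known link, $\xi=(\xi_1,\dots,\xi_d)^\top$ is a vector of unknown curves, and $e$ is independent of all other variables. Given $\xi$ and $\beta$, we observe $n$ independent copies of $(Y,\eta,U,V,W,X)$. The target is $S=\{j:\beta_j\ne0\}$.

Write $\mathcal D=(U_i,V_i,W_i,X_i)_{i\le n}$ for the design and $\mathbf Y$ for the vector of responses. For $T\subset\{1,\dots,d\}$, let $\eta_T$ denote the observed surrogates of the covariates in $T$. All densities are conditional on $\mathcal D$, and $C$ denotes constants that do not depend on $n$ or $d$.

### 2.1 Covariate curves

We use the following conditions.

- **(C1)** Given the other variables, $Y$ has density $p(y\mid Z)$, where $p(y\mid z)=\exp[y\vartheta(z)-\psi\{\vartheta(z)\}]$ is a known nondegenerate exponential family. The function $\vartheta$ is $C^3$ on $\mathbb R$, has nonzero derivative, and takes values in the interior of the natural parameter space. The Kullback–Leibler divergence satisfies $\mathcal K(z,z')\le Ce^{C(|z|+|z'|)}(z-z')^2$.
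- **(C2)** The design is independent of the curves. The variable $V\in[0,1]$ has a bounded density $f_V$, and $U\in[0,1]$. The vectors $W$ and $X$ are bounded and of fixed dimension. The components of $\alpha$ are Hölder of a known order $t$.
- **(C3)** With $\phi_0=1$, $\phi_l(v)=\sqrt2\cos(\pi lv)$ and independent standard normal $\zeta_{jl}$,
$$
\xi_j=\sum_{l\ge0}\lambda_l^{1/2}\zeta_{jl}\phi_l,\qquad \lambda_l=\lambda(l+1)^{-a},\qquad \lambda>0,\quad 1<a<2t+1 .
$$
The errors are $e\sim N(0,\sigma_e^2I_d)$ with $\sigma_e>0$.
- **(C4)** The vector $\beta$ has $k$ nonzero entries. The number $k$ and the values of these entries are fixed. Their positions $(j_1,\dots,j_k)$ are uniform over the $k$-tuples of distinct indices, independently of the curves and the design.
- **(C5)** With $N=n^{1/a}$, we have $\log d/N\to\tau\in[0,\infty)$.

Condition (C1) covers normal responses with identity link and known variance, binary responses with logit or probit link, and Poisson responses with log link. As in Zhang et al. (2017), we write
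$$
q_1(z,y)=\{y-g^{-1}(z)\}\vartheta'(z),\qquad \rho_2(z)=\vartheta'(z)^2\psi''\{\vartheta(z)\}
$$
for the score and the Fisher information.

The curves in (C3) are drawn once and shared by all subjects. They are Hölder of every order below $(a-1)/2$. The joint law of $U$ and $V$ is unrestricted, and this is why $\alpha$ must be smoother than the curves. If $a>2t+1$, $U=V$ and $X=1$, then $\alpha$ can absorb $\beta^\top\xi$.

The random positions in (C4) only prevent the labels from being informative. We take the $k$ active curves to be the same for every $n$.

Conditions (C1) and (C3) are stronger than the moment assumptions of Zhang et al. (2017). They serve to identify a constant. The restriction on the order of $\log d$ holds for all smooth curves, by the entropy method of Yang and Barron (1999).

**Proposition 1** *Assume (C1), (C2), (C4) and $d>k$. Let $\xi_1,\dots,\xi_d$ be any fixed curves in a given Hölder ball of order $s$. Then two of them are within $C(\log d)^{-s}$ in the uniform norm. Moreover, every selection rule $\tilde S$, even one that knows the curves, satisfies*
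$$
P(\tilde S=S)\le \frac{Cn^{1/(2s+1)}}{\log(d-k+1)}.
$$

For $s=(a-1)/2$ the numerator is of order $N$.

### 2.2 The information in a set of surrogates

Put $B=\|\beta\|^2$, $B_T=\sum_{j\in T}\beta_j^2$ and
$$
\mathcal I(v)=E\{\rho_2(Z)\mid V=v,\xi\}.
$$
For $0\le x\le B$, define
$$
\Gamma(x)=-\frac12\int_0^1\!\!\int_0^\infty\log\left\{1-x\,\frac{w\,\mathcal I(v)}{1+wB\mathcal I(v)}\cdot\frac{w}{w+\sigma_e^2}\right\}d\omega\,dv,\qquad w=\lambda f_V(v)\,\omega^{-a}. \tag{2}
$$
This function is strictly increasing and strictly convex, with $\Gamma(0)=0$. It depends on the active curves through $\mathcal I$.

The integral over $\omega$ can be evaluated. Let $r_+(v),r_-(v)\ge0$ have sum $B\mathcal I(v)+\sigma_e^{-2}$ and product $(B-x)\mathcal I(v)\sigma_e^{-2}$. The argument of the logarithm in (2) equals
$$
\frac{(1+wr_+)(1+wr_-)}{(1+wB\mathcal I)(1+w\sigma_e^{-2})}.
$$
Since $\int_0^\infty\log(1+\omega^{-a})\,d\omega=\pi/\sin(\pi/a)$, we obtain
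$$
\Gamma(x)=\frac{\pi\lambda^{1/a}}{2\sin(\pi/a)}\int_0^1 f_V^{1/a}\left\{(B\mathcal I)^{1/a}+\sigma_e^{-2/a}-r_+^{1/a}-r_-^{1/a}\right\}dv. \tag{3}
$$
At $x=B$ we have $r_-=0$ and $r_+=B\mathcal I+\sigma_e^{-2}$.

For $T\subset S$, let $\ell(T)$ be the logarithm of the true conditional density of $\mathbf Y$ given $\eta_T$ and the positions, with the curves integrated out.

**Proposition 2** *Under (C1)–(C4), for every $T\subset S$,*
$$
\ell(T)-\ell(\emptyset)=N\,\Gamma(B_T)+o_P(N).
$$

Naming one covariate among $d$ costs $\log d$ units of information. We therefore define, for $T\subset S$ and $j\in S$,
$$
F(T)=\Gamma(B_T)-\tau|T|,\qquad \Delta_j=\max_{T\subset S}F(T)-\max_{j\in T\subset S}F(T). \tag{4}
$$

Every maximizer $T$ of $F$ consists of all active covariates with $|\beta_j|$ above some level. Indeed, suppose that $j\in T$, $j'\in S\setminus T$ and $|\beta_{j'}|\ge|\beta_j|$. Strict convexity then gives the contradiction
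$$
F(T\cup\{j'\})-F(T)>F(T)-F(T\setminus\{j\})\ge0.
$$
Hence the maximizers are nested, and the largest is $\{j\in S:\Delta_j=0\}$.

### 2.3 Penalized integrated likelihood

We integrate the curves out instead of estimating them. For a candidate set $T$, consider the working model
$$
Z=\sum_{j\in T}\beta_j\xi_j(V)+\beta_0\xi_0(V)+\theta^\top W+\alpha(U)^\top X. \tag{5}
$$
Here $\xi_0$ is one more curve as in (C3), with no surrogate. It represents the active covariates omitted from $T$. Let $p_\gamma(\mathbf Y\mid\eta_T)$ be the conditional density in this model, where $\gamma=(\beta_T,\beta_0,\theta,\lambda,a,\sigma_e,\alpha)$.

Let $\Pi_T$ make the components of $\gamma$ independent. Each scalar component has a fixed, continuous, positive density on its range, and this density is the same for all $\beta_j$. For $\alpha$, give weight $2^{-i-i'}$, $i,i'\ge1$, to the uniform law on a minimal $2^{-i}$-net of the order-$t$ Hölder ball of radius $i'$. Define
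$$
\bar p_T=\int p_\gamma(\mathbf Y\mid\eta_T)\,d\Pi_T(\gamma),\qquad
\mathcal C(T)=\log\bar p_T-|T|(\log d+\kappa_n), \tag{6}
$$
where $\kappa_n=n^{1/(2t+1)}\log n$. The penalty is in the spirit of the extended BIC of Chen and Chen (2008).

Let $\hat S$ maximize $\mathcal C$. For screening, rank the covariates in decreasing order of $\mathcal C_j=\max_{T\ni j}\mathcal C(T)$.

**Theorem 1** *Under (C1)–(C5), the following statements hold.*

*(a) With probability tending to one, $\hat S\subset S$ and $\hat S$ maximizes $F$.*

*(b) For each $j\in S$, $\ \log\operatorname{rank}(j)\le N\Delta_j+o_P(N)$.*

**Remark 1** The proof uses only one property of the inactive surrogates: given $\mathcal D$, they are independent of $(\mathbf Y,\eta_S)$. Their curves and errors may otherwise be arbitrary. The search may also be restricted to $|T|\le K$ for any $K\ge k$. We make no claim of computational efficiency.

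### 2.4 Lower bound and threshold

In the next results a ranking or a selection rule is any, possibly randomized, function of the data. It may use the true values of $k$, the nonzero coefficients, $\theta$, $\alpha$, $\lambda$, $a$ and $\sigma_e$.

**Theorem 2** *Under (C1)–(C5), every ranking of the $d$ covariates satisfies*
$$
\log\operatorname{rank}(j)\ge N\Delta_j-o_P(N),\qquad j\in S .
$$

Thus $\Delta_j$ is the exact exponent of the length of the shortest screening list that retains covariate $j$. For exact selection, put
$$
\tau^*=\min_{\emptyset\ne T\subset S}\frac{\Gamma(B)-\Gamma(B-B_T)}{|T|}>0 .
$$

**Corollary 1** *Under (C1)–(C5), $P(\hat S\ne S,\ \tau<\tau^*)\to0$, while every selection rule satisfies $P(\tilde S=S,\ \tau>\tau^*)\to0$. So if $P(\tau^*=\tau)=0$, the best limiting probability of correct selection is $P(\tau^*>\tau)$, and $\hat S$ attains it.*

*If the nonzero coefficients have equal absolute values, then*
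$$
\tau^*=\frac{\pi\lambda^{1/a}}{2k\sin(\pi/a)}\int_0^1 f_V^{1/a}\left\{(B\mathcal I)^{1/a}+\sigma_e^{-2/a}-(B\mathcal I+\sigma_e^{-2})^{1/a}\right\}dv, \tag{7}
$$
*and $\Delta_j>0$ for every $j\in S$ when $\tau>\tau^*$.*

For a normal response with identity link, $\mathcal I$ is a constant and so is $\tau^*$. The other standard links behave differently.

**Corollary 2** *Assume (C1)–(C4), and suppose that $\rho_2(z)\to0$ as $z\to-\infty$, as for the logit, probit and log links. Then a rule with $P(\tilde S=S)\to1$ exists if and only if $\log d=o(n^{1/a})$.*

**Remark 2** As $\sigma_e\to0$, the expression in braces in (7) tends to $(B\mathcal I)^{1/a}$. Measurement error multiplies this limit by
$$
1+c^{-1/a}-(1+c^{-1})^{1/a},\qquad c=\sigma_e^2B\,\mathcal I(v).
$$
Here $c=\beta^\top\operatorname{Var}(e)\beta\,E\{\rho_2(Z)\mid V=v,\xi\}$. The expression in braces never exceeds $\sigma_e^{-2/a}$, so large coefficients cannot compensate for noisy surrogates.

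## 3 Variable selection after covariate calibration

We now examine the two-step method in its simplest setting,
$$
Y=\beta^\top\xi(V)+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2).
$$
Identify each curve with its vector of values at $V_1,\dots,V_n$. The calibrated covariates are $\hat\xi_j=M\eta_j$, where the $n\times n$ smoother matrix $M$ depends only on $V_1,\dots,V_n$.

- **(C6)** For some $m\to\infty$ with $m=o(n)$, we have $\|M\|=O_P(1)$, $\operatorname{tr}(M^\top M)/m\to1$ in probability, and $\|(I-M)\xi_j\|^2=o_P(m)$ for $j\in S$.

The last requirement is undersmoothing: the squared bias is negligible beside the variance. Projection on the first $m=o(n)$ cosines satisfies (C6) when $m/N\to\infty$, because its squared bias is $O_P(nm^{1-a})$. For a local linear smoother with bandwidth $b$, the quantity $m$ is of order $1/b$.

Let $\hat\beta$ be the oracle estimator, that is, the least squares fit on $\hat\xi_j$, $j\in S$.

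**Theorem 3** *In the normal linear model above, assume (C2)–(C4), (C6) and*
$$
\log d\big/(n/m)^{1/(a-1)}\to\infty .
$$
*With probability tending to one there is an inactive $j$ with the following property. Replacing the term $\hat\beta_{j_1}\hat\xi_{j_1}$ in the oracle fit by $\frac12\hat\beta_{j_1}\hat\xi_j$ strictly reduces the residual sum of squares.*

*On this event $\hat\beta$ is not a global minimizer of the residual sum of squares plus $\sum_{j'}\operatorname{pen}(|\beta_{j'}|)$, for any nondecreasing penalty common to all coordinates. In particular, best subset selection does not return $S$.*

**Remark 3** If $m/N\to\infty$, then $(n/m)^{1/(a-1)}=o(N)$. Between these two orders of $\log d$, the rule $\hat S$ is consistent and best subset selection after calibration is not. The cause is an inactive curve close to twice an active one. It reproduces the signal with half the coefficient, and hence with a quarter of the calibration variance. This does not conflict with the oracle property in Zhang et al. (2017), which concerns fixed $d$.

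## 4 Examples

The following are evaluations of the limiting formulas, not simulations.

**Example 1** Take a normal response, a uniform $V$, $a=6$ and $\lambda=B=\sigma=\sigma_e=1$. The curves are twice differentiable, and (3) becomes
$$
\Gamma(x)=\pi\{2-(1+\sqrt x)^{1/6}-(1-\sqrt x)^{1/6}\}.
$$
A single active covariate can be identified up to $\log d\approx2.76\,n^{1/6}$. Beyond this point its best rank is $d\exp\{-\Gamma(1)n^{1/6}+o_P(n^{1/6})\}$. With $m\asymp n^{1/3}$, the amount of smoothing suggested by Zhang et al. (2017), Theorem 3 already applies when $\log d/n^{2/15}\to\infty$.

Now take two active covariates. If the smaller coefficient exceeds about $0.12$ in absolute value, both are found below $\tau=\Gamma(1)/2\approx1.38$ and both are lost above it. If it is smaller, there is an intermediate range of $\tau$ in which only the stronger covariate is found.

**Example 2** In the logistic model, multiply $\beta$ by a constant tending to infinity. Then $B\mathcal I(v)\to0$ wherever $\beta^\top\xi(v)\neq0$, and this holds for almost every $v$, almost surely. By dominated convergence in (3), $\tau^*\le\Gamma(B)\to0$. Very strong effects therefore lower the threshold, because the response is then informative only near the zeros of $\beta^\top\xi$.

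Correlated measurement errors and a growing number of active covariates are not covered by our threshold results.

## Appendix

We repeatedly use the following fact. If $p$ is the true conditional density of an observation, and $\tilde p$ is any other conditional density given the same variables, then
$$
E(\tilde p/p)\le1,\qquad\text{and hence}\qquad E\{\log(\tilde p/p)\}_+\le1. \tag{A.1}
$$
We also use the bound $C\delta^{-1/s}$ for the uniform-norm metric entropy of a Hölder ball of order $s$ (Kolmogorov and Tikhomirov 1959).

The series in (C3) has a continuous version by Kolmogorov's criterion. It therefore converges uniformly almost surely (Itô and Nisio 1968).

### A.1 Two lemmas

Let $H$ be an integrable function on $[0,1]$ whose values are positive semidefinite $k\times k$ matrices, and put $\|H\|_1=\int\|H(v)\|\,dv$. For a set $\Lambda$ of nonnegative integers, let $\mathcal J_\Lambda(H)$ be the trace class matrix with blocks
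$$
n(\lambda_l\lambda_{l'})^{1/2}\int\phi_l\phi_{l'}H\,dv,\qquad l,l'\in\Lambda.
$$
Define
$$
D_\Lambda(H)=\tfrac12\log\det\{I+\mathcal J_\Lambda(H)\},\qquad
\Psi(H)=\tfrac12\int_0^1\!\!\int_0^\infty\log\det\{I+\lambda\omega^{-a}H(v)\}\,d\omega\,dv .
$$
We omit $\Lambda$ when it contains all indices. The first lemma is of the type of Kac et al. (1953) and Widom (1963). We prove the version we need.

**Lemma A.1** *(i) Both $|D_\Lambda(H)-D_\Lambda(H')|/N$ and $|\Psi(H)-\Psi(H')|$ are at most $C\|H-H'\|_1^{1/a}$.*

*(ii) $D(H)/N\to\Psi(H)$, and $\lim_{\epsilon\to0}\liminf_n D_{[\epsilon N,N/\epsilon]}(H)/N=\Psi(H)$.*

*Proof* The map $A\mapsto\log\det(I+A)$ is increasing and subadditive on positive semidefinite matrices. It follows that $D_\Lambda$ is increasing and subadditive in both $H$ and $\Lambda$. Therefore
$$
D_\Lambda(H)\le\frac k2\sum_{l\in\Lambda}\log(1+2n\lambda_l\|H\|_1)\le CN\|H\|_1^{1/a}. \tag{A.2}
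$$
Since $H(v)\le H'(v)+\|H(v)-H'(v)\|I$, this proves (i) for $D_\Lambda$. The same argument applied pointwise, followed by Jensen's inequality, proves (i) for $\Psi$.

Fejér means preserve positive semidefiniteness and converge in $L^1$. By (i), it thus suffices to prove (ii) for a cosine polynomial $H(v)=\sum_r\hat H_re^{\mathrm i\pi rv}$ with $\hat H_{-r}=\hat H_r$.

Let $\Lambda=[\epsilon N,N/\epsilon]$. For large $n$, the matrix $\mathcal J_\Lambda(H)$ is banded and uniformly bounded. Its blocks are $\lambda(l/N)^{-a}\hat H_{l-l'}\{1+o(1)\}$, uniformly over $\Lambda$. Hence, for each integer $i\ge1$,
$$
\frac1N\operatorname{tr}\mathcal J_\Lambda(H)^i\to\int_\epsilon^{1/\epsilon}(\lambda\omega^{-a})^id\omega\sum_{r_1+\dots+r_i=0}\operatorname{tr}(\hat H_{r_1}\cdots\hat H_{r_i})
=\int_0^1\!\!\int_\epsilon^{1/\epsilon}\operatorname{tr}\{\lambda\omega^{-a}H(v)\}^i\,d\omega\,dv .
$$
By polynomial approximation of $\log(1+x)$, the ratio $D_\Lambda(H)/N$ converges to the integral defining $\Psi(H)$, restricted to $\epsilon\le\omega\le1/\epsilon$.

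By (A.2), the remaining indices add at most
$$
\frac k2\Big(\int_0^\epsilon+\int_{1/\epsilon}^\infty\Big)\log(1+C\omega^{-a})\,d\omega+o(1)
$$
to $D(H)/N$. Let $\epsilon\to0$. ∎

The second lemma is the inequality of Efroimovich (1979); see also Aras et al. (2019).

**Lemma A.2** *Let $\zeta$ be a standard normal vector. Given $\zeta$, let $O$ have a positive density that is $C^1$ in $\zeta$, with centered score and integrable Fisher information matrix $J(\zeta)$. Then the mutual information satisfies*
$$
I(\zeta;O)\le\tfrac12\log\det\{I+EJ(\zeta)\}.
$$

*Proof* Stam's inequality (Dembo et al. 1991) states that a density with location Fisher information matrix $\mathbf J$ has entropy at least $\frac12\log\det(2\pi e\,\mathbf J^{-1})$. Applied to the posterior density of $\zeta$, it gives $I(\zeta;O)\le\frac12E\log\det\mathbf J$. Since the score is centered, $E\mathbf J=I+EJ(\zeta)$. Concavity of $\log\det$ completes the proof. ∎

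The lemma also applies to an infinite normal sequence that affects $O$ only through finitely many linear functionals. One projects on their span.

### A.2 Proof of Proposition 2

In this subsection take $S=\{1,\dots,k\}$, and let $\xi$, $\eta_i$ and $\beta$ denote their active parts. Fix $T\subset S$, and let $P_T$ be the coordinate projection on $T$. Put $O=(\mathbf Y,\eta_T)$ and
$$
R_T=\log\frac{p(O\mid\xi)}{p(O)},\qquad H_T(v)=f_V(v)\{\sigma_e^{-2}P_T+\mathcal I(v)\beta\beta^\top\}.
$$
Letting $z'\to z$ in (C1) shows that $\rho_2(z)\le Ce^{C|z|}$. Hence $E\|H_T\|_1<\infty$.

**Lemma A.3** *For every $\beta\in\mathbb R^k$, $\ E|R_T/N-\Psi(H_T)|\to0$.*

*Proof* **Step 1: a lower bound in probability.** Fix $\epsilon>0$ and put $\Lambda=[\epsilon N,n]$. Split the series according to whether $l$ is below, in or above $\Lambda$:
$$
\xi(v)=\xi^-(v)+\Phi(v)\zeta+\xi^+(v).
$$
Here $\zeta$ is a standard normal vector independent of $\xi^-$, and $\Phi$ is deterministic. Put $\Sigma=nE\{\Phi(V)^\top\Phi(V)\}$. With constants that depend on $\epsilon$,
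$$
\sup_v\|\Phi(v)\|_F^2\le CN/n,\qquad\|\Sigma\|\le C,\qquad\operatorname{tr}\Sigma\le CN. \tag{A.3}
$$

Let $Z_i^-$ be the predictor computed with $\xi^-$ in place of $\xi$. The score and the information at $\xi^-$ are
$$
u_i=\sigma_e^{-2}P_T\{\eta_i-\xi^-(V_i)\}+q_1(Z_i^-,Y_i)\beta,\qquad h_i=\sigma_e^{-2}P_T+\rho_2(Z_i^-)\beta\beta^\top .
$$
Write $E_\xi$ for expectation given $\xi$, and define
$$
H^-(v)=f_V(v)E_\xi(h_i\mid V_i=v),\quad\mathcal J=\mathcal J_\Lambda(H^-),\quad A=(I+\mathcal J)^{-1},\quad G=\sum_{i=1}^n\Phi(V_i)^\top u_i .
$$
The matrix $\mathcal J$ is a function of $\xi^-$, and $G$ is a function of $(O,\mathcal D,\xi^-)$. The ratio of the $N(AG,A)$ density to the standard normal density, evaluated at $\zeta$, is
$$
Q=\det(I+\mathcal J)^{1/2}\exp\big(\zeta^\top G-\tfrac12\zeta^\top\mathcal J\zeta-\tfrac12G^\top AG\big).
$$
Multiplying the true law by $e^{-R_T}$ makes $O$ independent of $\xi$ given $\mathcal D$. Under that law $Q$ has mean one. Thus $E(Qe^{-R_T})\le1$, and
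$$
R_T\ge\log Q-O_P(1). \tag{A.4}
$$

Almost surely, $\xi$ is bounded and $\|\xi-\xi^-\|_\infty\to0$. By (C1) and Taylor's formula, uniformly in $i$ and with constants that depend on $\xi$,
$$
E_\xi(u_i\mid\mathcal D)=h_i\Phi(V_i)\zeta+\chi_i,\qquad E_\xi(u_iu_i^\top\mid\mathcal D)=h_i+o(1),\qquad E_\xi(\|u_i\|^4\mid\mathcal D)=O(1),
$$
where $\|\chi_i\|=O\{\|\xi^+(V_i)\|+\|(\xi-\xi^-)(V_i)\|^2\}$. Gaussian moments give
$$
nE_\xi\|\chi_i\|^2=O_P(n^{2-a}+N^2/n)=o_P(N),
$$
because $2-a<1/a$ and $N=o(n)$. We may therefore write
$$
G=\mathcal J\zeta+\varrho+\nu,\qquad\varrho=nE_\xi\{\Phi(V_i)^\top\chi_i\},\qquad\nu=G-E_\xi G.
$$
The Cauchy–Schwarz inequality and the second moment expansion give
$$
(y^\top\varrho)^2\le y^\top\Sigma y\cdot nE_\xi\|\chi_i\|^2\ \text{ for all }y,\qquad
\operatorname{Cov}_\xi(\nu)\le\mathcal J+o(1)\Sigma\le O(1)\Sigma. \tag{A.5}
$$
Substituting for $G$ and using $I-\mathcal JA=A$, we obtain
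$$
\log Q=D_\Lambda(H^-)+\tfrac12\zeta^\top\mathcal JA\zeta+\zeta^\top A(\varrho+\nu)-\tfrac12(\varrho+\nu)^\top A(\varrho+\nu). \tag{A.6}
$$

We bound the terms in turn. Since $\zeta$ is independent of $\mathcal J$, (A.3) gives
$$
\zeta^\top\mathcal JA\zeta=\operatorname{tr}(\mathcal JA)+O_P(N^{1/2}),\qquad\zeta^\top A\Sigma A\zeta=O_P(N).
$$
By (A.5), it follows that $\zeta^\top A\varrho=o_P(N)$, $\zeta^\top A\nu=O_P(N^{1/2})$ and $\|\varrho\|^2=o_P(N)$. Also,
$$
E_\xi(\nu^\top A\nu)\le\operatorname{tr}(\mathcal JA)+o(N).
$$
Given $\xi$, the vector $\nu$ is a sum of $n$ independent centered terms, each with fourth moment $O(N^2/n^2)$. Hence
$$
\operatorname{Var}_\xi(\nu^\top A\nu)\le O(N^2/n)+2\operatorname{tr}[\{A\operatorname{Cov}_\xi(\nu)\}^2]=O(N).
$$
The two traces cancel in (A.6), so $\log Q\ge D_\Lambda(H^-)-o_P(N)$.

Finally, $\|H^--H_T\|_1\to0$ almost surely, and $\Lambda\supset[\epsilon N,N/\epsilon]$ for large $n$. Use (A.4) and Lemma A.1, and then let $\epsilon\to0$. This shows that $\{R_T/N-\Psi(H_T)\}_-\to0$ in probability.

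**Step 2: an upper bound in mean.** Now let $\xi^-$ consist of the first $L$ terms, with $L$ fixed. Put $H^L=E(H_T\mid\xi^-)$. The chain rule and the independence of $\xi^-$ and $\xi-\xi^-$ give
$$
ER_T=I(\xi;O\mid\mathcal D)\le I(\xi^-;O\mid\xi-\xi^-,\mathcal D)+I(\xi;O\mid\xi^-,\mathcal D).
$$
Apply Lemma A.2 conditionally to each term. Then average over the design, and in the first term also over $\xi-\xi^-$, using concavity of $\log\det$. This yields
$$
ER_T\le D_{[0,L)}(EH_T)+E\,D(H^L).
$$
The first term is $O(\log n)$ by (A.2). By Lemma A.1 and dominated convergence, justified by (A.2), we have $E\,D(H^L)/N\to E\Psi(H^L)$.

Martingale convergence gives $E\|H^L-H_T\|_1\to0$ as $L\to\infty$. By Lemma A.1(i), therefore,
$$
\limsup_n ER_T/N\le E\Psi(H_T).
$$

**Step 3: conclusion.** By (A.1), $E(R_T)_-\le1$. The variable $\{R_T/N-\Psi(H_T)\}_-$ is at most $(R_T)_-/N+\Psi(H_T)$, so it is uniformly integrable. By Step 1 its mean tends to zero. By Step 2 the mean of the positive part tends to zero as well. ∎

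To finish the proof of Proposition 2, put $R_T^0=\log\{p(\eta_T\mid\xi)/p(\eta_T)\}$. This is the quantity $R_T$ for $\beta=0$. Since $\mathbf Y$ and $\eta_T$ are independent given $\xi$ and $\mathcal D$,
$$
\ell(T)-\ell(\emptyset)=R_\emptyset+R_T^0-R_T .
$$
By Lemma A.3, this expression divided by $N$ converges to $\Psi(H_\emptyset)+\Psi(f_V\sigma_e^{-2}P_T)-\Psi(H_T)$. The rank-one determinant formula gives
$$
\frac{\det(I+w\sigma_e^{-2}P_T+w\mathcal I\beta\beta^\top)}{\det(I+w\sigma_e^{-2}P_T)}=1+wB\mathcal I-wB_T\mathcal I\,\frac{w}{w+\sigma_e^2}.
$$
Also $\det(I+w\mathcal I\beta\beta^\top)=1+wB\mathcal I$. The limit is therefore $\Gamma(B_T)$. ∎

### A.3 Proof of Theorem 1

Put $\delta_n=n^{-t/(2t+1)}$. Then $n\delta_n^2=\delta_n^{-1/t}=o(\kappa_n)$, and $\kappa_n=o(N)$ by (C3). We first show that
$$
\log\bar p_T=\ell(T)+O_P(n\delta_n^2),\qquad T\subset S. \tag{A.7}
$$

The true density $e^{\ell(T)}$ equals $p_{\gamma_0}(\mathbf Y\mid\eta_T)$, where $\gamma_0$ consists of the true parameter values together with $\beta_0=(B-B_T)^{1/2}$. Let $\mathcal B$ be the $\delta_n$-neighborhood of $\gamma_0$, with the uniform norm for $\alpha$. By construction, $-\log\Pi_T(\mathcal B)\le Cn\delta_n^2$.

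Let $\gamma\in\mathcal B$. By the chain rule, $E\log(p_{\gamma_0}/p_\gamma)$ is at most the divergence between the two joint laws of $\mathbf Y$, $\eta_T$ and the normal coefficients of the curves in (5). Give these coefficients the same values under $\gamma_0$ and $\gamma$.

Given $\mathcal D$, the differences between the two predictors, and between the two values of each curve, are normal. Their means and standard deviations are $O(\delta_n)$. The predictors themselves are normal with bounded means and variances. By (C1), the Cauchy–Schwarz inequality and the formula for the divergence of two normal laws, the joint divergence is at most $Cn\delta_n^2$.

Jensen's inequality now gives
$$
E\{\ell(T)-\log\bar p_T\}\le-\log\Pi_T(\mathcal B)+Cn\delta_n^2\le Cn\delta_n^2 .
$$
Together with (A.1), this proves (A.7). By Proposition 2,
$$
\mathcal C(T)=\ell(\emptyset)+NF(T)+o_P(N),\qquad T\subset S. \tag{A.8}
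$$

Next, let $T\subset S$ and $T'\subset S^c$. The true density of $\mathbf Y$ given $\eta_{T\cup T'}$ is $e^{\ell(T)}$. By (A.1), $E\{\bar p_{T\cup T'}e^{-\ell(T)}\}\le1$. Moreover,
$$
\sum_{T'\ne\emptyset}|T'|(de^{\kappa_n})^{-|T'|}\le\sum_{i\ge1}\frac{i\,e^{-i\kappa_n}}{i!}\le Ce^{-\kappa_n}.
$$
Markov's inequality and (A.7) therefore give
$$
\sum_{T'\ne\emptyset}|T'|\,e^{\mathcal C(T\cup T')}\le\exp\{\mathcal C(T)-\kappa_n+O_P(n\delta_n^2)\}=o_P(1)\,e^{\mathcal C(T)}. \tag{A.9}
$$
There are only $2^k$ sets $T\subset S$, so $\hat S\subset S$ with probability tending to one. Part (a) then follows from (A.8).

For part (b), (A.9) gives
$$
\operatorname{rank}(j)\le e^{-\mathcal C_j}\sum_{j'=1}^de^{\mathcal C_{j'}}\le e^{-\mathcal C_j}\sum_{T\subset\{1,\dots,d\}}|T|\,e^{\mathcal C(T)}\le\{k+o_P(1)\}\,e^{-\mathcal C_j}\sum_{T\subset S}e^{\mathcal C(T)}.
$$
Since $\mathcal C_j\ge\max_{j\in T\subset S}\mathcal C(T)$, the claim follows from (A.8). ∎

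### A.4 Proofs of Theorem 2 and the corollaries

*Proof of Theorem 2* Write $\mathbf j=(j_1,\dots,j_k)$. For a tuple $\mathbf i$ of distinct indices, let $L(\mathbf i)$ be the density of $\mathbf Y$ given all the surrogates when $\mathbf j=\mathbf i$. It depends on the surrogates only through $\eta_{\mathbf i}$.

The law of the design and the surrogates does not depend on $\mathbf j$. Hence the posterior probability that $j_r=j$ is
$$
\varpi_r(j)=\sum_{\mathbf i:\,i_r=j}L(\mathbf i)\Big/\sum_{\mathbf i}L(\mathbf i).
$$
We bound this probability at the true value $j=j_r$.

For the numerator, group the tuples by the set $T\ni j_r$ of active indices that they contain. Each group has at most $k!\,d^{k-|T|}$ members. Each member satisfies $E\{L(\mathbf i)e^{-\ell(T)}\mid\mathbf j\}\le1$ by (A.1). Thus
$$
\sum_{\mathbf i:\,i_r=j_r}L(\mathbf i)\le O_P(1)\max_{j_r\in T\subset S}d^{k-|T|}e^{\ell(T)}. \tag{A.10}
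$$

For the denominator, note that the average $\bar L$ of $L(\mathbf i)$ over all tuples is the true density of $\mathbf Y$ given the surrogates. For $K\subset\{1,\dots,k\}$, let $\bar L_K$ be the average over $\mathbf i$ of the density of $\mathbf Y$ given $(\eta_{i_{r'}})_{r'\in K}$ under $\mathbf j=\mathbf i$. This is another density for $\mathbf Y$, so $\bar L_K\le O_P(1)\bar L$ by (A.1).

A fraction at least $d^{-|K|}$ of the tuples agree with $\mathbf j$ on $K$. Hence $\bar L_K\ge d^{-|T|}e^{\ell(T)}$ for $T=\{j_{r'}:r'\in K\}$. There are at least $(d/k)^k$ tuples, so
$$
\max_{T\subset S}d^{k-|T|}e^{\ell(T)}\le O_P(1)\sum_{\mathbf i}L(\mathbf i). \tag{A.11}
$$
By (A.10), (A.11) and Proposition 2,
$$
\log\varpi_r(j_r)\le-N\Delta_{j_r}+o_P(N).
$$

Finally, for any ranking and any $x>0$,
$$
P\{\operatorname{rank}(j_r)\,\varpi_r(j_r)\le x\}
=E\sum_{j=1}^d\varpi_r(j)\,\mathbf 1\Big\{\varpi_r(j)\le\frac{x}{\operatorname{rank}(j)}\Big\}\le x(1+\log d).
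$$
Take $x=N^{-2}$. Then $\log\operatorname{rank}(j_r)\ge-\log\varpi_r(j_r)-2\log N$ with probability tending to one, which proves the theorem. ∎

*Proof of Corollary 1* If $\tau<\tau^*$, then $S$ is the only maximizer of $F$, and Theorem 1(a) applies.

If $\tau>\tau^*$, then $S$ is not a maximizer. The maximizers are nested, so $\Delta_j>0$ for some $j\in S$. Given a rule $\tilde S$, rank its elements first. On the event $\tilde S=S$ every active covariate has rank at most $k$. By Theorem 2, $P(\tilde S=S,\ \tau>\tau^*)\to0$.

If the nonzero $|\beta_j|$ are equal, only $\emptyset$ and $S$ can maximize $F$. Convexity gives $\tau^*=\Gamma(B)/k$, and (7) follows from (3). ∎

*Proof of Corollary 2* Sufficiency is the case $\tau=0$ of Corollary 1.

For necessity, note that (3) gives $\tau^*\le\Gamma(B)\le C\sup_v\mathcal I(v)^{1/a}$. The constant term of the series for $\beta^\top\xi$ is normal and independent of the other terms, whose sum is bounded almost surely. As this constant term tends to $-\infty$, we have $\sup_v\mathcal I(v)\to0$. Hence $P(\tau^*<\tau)>0$ for every $\tau>0$.

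If $\log d\ne o(N)$, pass to a subsequence along which $\log d/N\to\tau\in(0,\infty]$. For finite $\tau$, Corollary 1 excludes consistency. The case $\tau=\infty$ reduces to this one. Indeed, a rule for $d$ covariates yields a rule for fewer, by appending simulated inactive surrogates and permuting the columns at random. ∎

### A.5 Proofs of Proposition 1 and Theorem 3

*Proof of Proposition 1* For a suitable $C$, the Hölder ball is covered by fewer than $d$ balls of radius $C(\log d)^{-s}$. The first claim follows from the pigeonhole principle.

For the second claim, reveal $j_2,\dots,j_k$. Then $j_1$ is uniform on $d-k+1$ values, and the surrogates carry no information about it. Compare the law of $\mathbf Y$ with the uniform mixture obtained by letting the curve $\xi_{j_1}$ range over a $\delta$-net of the ball. All predictors are bounded, so (C1) gives
$$
I(j_1;\mathbf Y\mid\mathcal D,j_2,\dots,j_k)\le C\delta^{-1/s}+Cn\delta^2 .
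$$
Take $\delta=n^{-s/(2s+1)}$ and apply Fano's inequality. ∎

*Proof of Theorem 3* Take $S=\{1,\dots,k\}$ and $j_1=1$. Choose integers $L=o(\log d)$ such that $L/(n/m)^{1/(a-1)}\to\infty$. For an inactive $j$, consider the event
$$
|\zeta_{jl}-2\zeta_{1l}|\le\{(l+1)/L\}^{a/2}\quad(l<L),\qquad\sum_{l\ge L}\lambda_l\zeta_{jl}^2\le2\sum_{l\ge L}\lambda_l .
$$
Given $\xi_1$, these events are independent over $j$. Each has probability at least
$$
\frac12\prod_{l<L}\Big[(2/\pi)^{1/2}\{(l+1)/L\}^{a/2}e^{-(2|\zeta_{1l}|+1)^2/2}\Big].
$$
Almost surely this exceeds $e^{-CL}$ for large $L$, by $L!/L^L\ge e^{-L}$ and the law of large numbers. Since $L=o(\log d)$, one of the events occurs with probability tending to one. Let $j$ be the first such index. Then
$$
\int(\xi_j-2\xi_1)^2dv=O_P(L^{1-a})=o_P(m/n).
$$
The index $j$ depends only on the curves, and $f_V$ is bounded. Hence $\|\xi_j-2\xi_1\|^2=o_P(m)$ in $\mathbb R^n$.

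Let $\Xi$, $\hat\Xi$ and $\mathcal E$ be the $n\times k$ matrices of active curves, calibrated covariates and measurement errors. Write $\beta$ and $\hat\beta$ for their active parts. By (C6),
$$
\hat\Xi=\Xi+R+M\mathcal E,\qquad\|R\|^2=o_P(m),\qquad\|M\mathcal E\|^2=O_P(m).
$$
The active curves are almost surely linearly independent in $L^2(f_V)$. So $\hat\Xi^\top\hat\Xi/n$ converges in probability to a positive definite matrix. Furthermore,
$$
\hat\Xi^\top\varepsilon=O_P(n^{1/2}),\qquad\hat\Xi^\top R=o_P\{(nm)^{1/2}\},\qquad\hat\Xi^\top M\mathcal E=O_P(n^{1/2}+m).
$$
It follows that $\hat\beta-\beta=o_P\{(m/n)^{1/2}\}$.

The residual vector of the oracle fit is
$$
\varepsilon-M\mathcal E\beta-\{R\beta+\hat\Xi(\hat\beta-\beta)\}.
$$
The term in braces has squared norm $o_P(m)$. Its inner product with $\varepsilon$ is $o_P(m^{1/2})$, because $\varepsilon$ is independent of $(R,\hat\Xi)$. By (C6),
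$$
\varepsilon^\top M\mathcal E\beta=O_P(m^{1/2}),\qquad\|M\mathcal E\beta\|^2=\sigma_e^2Bm+o_P(m).
$$
The residual sum of squares is therefore $\|\varepsilon\|^2+\sigma_e^2Bm+o_P(m)$.

Now replace the first column of $\hat\Xi$ by
$$
\tfrac12\hat\xi_j=M\xi_1+M(\tfrac12\xi_j-\xi_1)+\tfrac12Me_j,
$$
and keep the coefficient vector $\hat\beta$. The same decomposition holds, with a remainder of the same order and with the first error column replaced by $e_j/2$. The new residual sum of squares is
$$
\|\varepsilon\|^2+\sigma_e^2\big(B-\tfrac34\beta_1^2\big)m+o_P(m).
$$
This is smaller with probability tending to one. The exchange halves one coefficient and moves it to another coordinate, so it does not increase the penalty. ∎
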